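\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\phin}{\varphi_{\mathrm{in}}}
\newcommand{\phout}{\varphi_{\mathrm{out}}}
\newcommand{\pbar}{\bar\varphi}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\hu}{\widehat u}
\newcommand{\hd}{\widehat d}
\title{\textbf{Community recovery at the oracle threshold\\ without ages or positions\\ in the weight-dependent random connection model}}
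\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider the weight-dependent random connection model with two communities and preferential attachment kernel, in dimension $d\geq2$ and with bounded mean degree. Recovery was known to be possible at high intensity when positions are observed. We compare what can be done with incomplete data to what can be done by an \emph{oracle} that knows positions, ages and parameters. We show that (i) the oracle achieves weak recovery exactly on an open interval of intensities $(\lambda_c,\infty)$, and a single procedure that sees only positions and edges succeeds on the whole of this interval; (ii) for profiles with sufficient polynomial decay, positions are not needed either: a polynomial-time algorithm that sees only the adjacency matrix and the parameters succeeds at every $\lambda>\lambda_c$ for which the graph has a giant component. The last condition is automatic when $\phin\leq2\phout$, and hiding the entire geometry then leaves the threshold unchanged. Without percolation, recovery from the adjacency matrix is impossible. For power-law signals, we also determine when $\lambda_c=0$. The proofs rely on the scale invariance of the kernel: the oldest nodes form a copy of the whole model, and the other nodes reveal their ages and mutual distances.
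\end{abstract}

\noindent{\bf Keywords:} community detection, random connection models, preferential attachment, latent geometry, information-theoretic threshold

\section{Introduction}

Two members of a network may be linked because they are close to each other, because one of them is a hub, or because they belong to the same community. Usually only the edges are recorded. One would therefore like to know how much harder it is to find the communities when the geometry and the weights of the nodes are hidden.

For the stochastic block model, which has neither geometry nor hubs, the limits of recovery are well understood \cite{abbe-sbm}. Abbe, Baccelli and Sankararaman \cite{abs} introduced a sparse Euclidean version and proved that weak recovery has a phase transition. They assumed that positions are observed, and presented this as a first step towards models where they are missing. The weight-dependent random connection model \cite{gracar2019,gracar2021} adds power-law degrees through marks called \emph{ages}. Bernard and Lachi\`eze-Rey \cite{blr} planted two communities in it and constructed an \emph{agnostic} procedure, which uses positions but neither ages nor parameters. They proved that it succeeds when the intensity $\lambda$ is large enough, without relating the required intensity to the information-theoretic threshold.

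Sharp thresholds for exact recovery are known with observed positions and logarithmic degrees \cite{gnw,gj}. The algorithms of \cite{gmps,abd} do without positions, in models whose degrees tend to infinity. Latent distances have been estimated from graph distances at large degree \cite{acpv} and from common neighbours in spatial preferential attachment \cite{jpw}; see also \cite{emp} for a sparse, locally tree-like model.

We keep the mean degree bounded and address two problems.
\begin{itemize}
\item The \emph{cost of unknown ages and parameters}. We prove that one agnostic procedure achieves weak recovery in every model in which an oracle does.
\item The \emph{cost of unknown positions}. Under a decay condition on the profiles, we prove that the adjacency matrix suffices whenever the oracle succeeds and the graph has a giant component. For a large class of profiles the first condition implies the second.
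\end{itemize}
No formula for the oracle threshold is available. We must therefore start from an arbitrary estimator, with an arbitrarily small overlap, and remove its dependence on the hidden data.

The proofs use a symmetry specific to the preferential attachment kernel: multiplying ages by a constant and dividing volumes by the same constant preserves the model. A large window is thus a unit cube in which ages run up to a large horizon. Disjoint bands of ages give independent copies of the inference problem in the same region of space. We show that, if weak recovery is possible, infinitely many of these bands each carry a fixed amount of information on whether two given nodes have the same label. In the limit, this relation is determined \emph{exactly} by the graph in any convex neighbourhood of the two nodes. Weak recovery thereby yields a local test with arbitrarily small error.

The same symmetry supplies the hidden data. The ages of old nodes are read from their degrees, as in \cite{blr}. Their distances are read from shortest paths through a much younger band, which serves as a ruler: by isotropy and the subadditive ergodic theorem, its graph distance is asymptotically proportional to the Euclidean one. We follow \cite{gm} in applying that theorem, and adapt an argument of Berger \cite{berger} to control long edges. The outcome is a family of local charts, with no global coordinates. We align their labels by deleting inconsistent regions at increasing scales. This step is related to the multiscale synchronisation of \cite{ammss,alaoui} and to the removal of islands of errors in \cite{drs}, but it has to run on an abstract graph.

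Section~\ref{sec:model} states the results. Section~\ref{sec:local} derives the local test, Section~\ref{sec:latent} recovers ages and distances, and Section~\ref{sec:recovery} constructs the estimators. The estimates on long edges are proved in Appendix~\ref{app}.

\section{Model and main results}\label{sec:model}

\subsection{Marked process and connection kernel}
We use the model of \cite{blr}, with its density parameter $\beta$ absorbed into the profiles. Fix $d\geq2$, $\gamma\in(0,1)$ and $\lambda>0$. The nodes $X=(x,u)$ form a Poisson process of intensity $\lambda$ on $\R^d\times(0,1]$. We call $x$ the position and $u$ the age; it plays the role of a birth time, so the \emph{old} nodes are those with small $u$. Each node has an independent uniform label $\sigma_X\in\{-1,+1\}$. For $X=(x,u)$ and $Y=(y,v)$, let
\[
g(u,v)=(u\wedge v)^\gamma(u\vee v)^{1-\gamma},\qquad \kappa_{XY}=g(u,v)|x-y|^d .
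\]
Given nodes and labels, the edges $X\sim Y$ are independent, with probability $\phin(\kappa_{XY})$ if $\sigma_X=\sigma_Y$ and $\phout(\kappa_{XY})$ otherwise. We write $\omega_d$ for the volume of the unit ball, and
\[
\psi=\phin-\phout,\qquad \pbar=\frac{\phin+\phout}2,\qquad \bar I=\omega_d\int_0^\infty\pbar(s)\dd s .
\]
The first two assumptions below hold throughout. The third is used only when positions are hidden.
\begin{description}
\item[(A0)] The profiles are nonincreasing and integrable on $(0,\infty)$.
\item[(H)] We have $0\leq\phout\leq\phin\leq1$, and $\psi>0$ on a set of positive measure.
\item[(A1)] We have $\phin(s)=O(s^{-\delta})$ as $s\to\infty$, for some $\delta>\max\{2,1/(1-\gamma)\}$.
\end{description}
Assumptions (A0) and (H) are those of the recovery theorem in \cite{blr}. Since monotone functions are continuous outside a countable set, they give an interval $[s_-,s_+]$, with $0<s_-<s_+$, on which $\psi$ is bounded away from zero. The information carried by one pair of nodes is measured by
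\[
\chi=\Bigl(\sqrt{\phin(1-\phout)}-\sqrt{\phout(1-\phin)}\Bigr)^2\leq\psi .
\]

\subsection{Observations and inference problems}
Let $G_n$ be the graph induced in the centred cube $B_n$ of volume $n$, and $N_n$ its number of nodes. We compare three kinds of estimators, all possibly randomised.
\begin{itemize}
\item An \emph{oracle} estimator uses the edges, positions and ages of $G_n$, and the parameters.
\item An \emph{agnostic} estimator uses only the window, the positions and the edges.
\item A \emph{blind} estimator uses $n$, the parameters and the adjacency matrix of $G_n$, with the nodes listed in uniformly random order.
\end{itemize}

\begin{definition}[Weak recovery]\label{def:wr}
Estimators $\hat\sigma^{(n)}$ achieve weak recovery if there is $q>0$ such that $\Prob(\ov_n\geq q)\to1$, where $\ov_n=N_n^{-1}|\sum_X\sigma_X\hat\sigma^{(n)}_X|$.
\end{definition}

This is the definition of \cite{abs,blr}. The model has a \emph{giant component} if, for some $q>0$, the largest component of $G_n$ has at least $qN_n$ nodes with probability tending to one. It \emph{percolates} if the infinite graph has an infinite component.

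\subsection{Main results}

\begin{theorem}[Agnostic recovery at the oracle threshold]\label{th:agnostic}
There is $\lambda_c=\lambda_c(d,\gamma,\phin,\phout)\in[0,\infty)$ such that oracle weak recovery is possible if and only if $\lambda>\lambda_c$. Moreover, there is one sequence of agnostic estimators, depending only on $d$, that achieves weak recovery for every $\gamma$, every pair of profiles satisfying \textup{(A0)} and \textup{(H)}, and every $\lambda>\lambda_c$.
\end{theorem}

\begin{theorem}[Recovery without positions]\label{th:blind}
Assume also \textup{(A1)}.
\begin{enumerate}
\item \textup{[Sufficient condition.]} If $\lambda>\lambda_c$ and the model has a giant component, then a blind estimator achieves weak recovery in polynomial time.
\item \textup{[Equality of thresholds.]} Suppose $\chi\leq\phout$, which holds in particular if $\phin\leq2\phout$. Then blind weak recovery is possible if and only if $\lambda>\lambda_c$, and it is then possible in polynomial time.
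\item \textup{[Necessity of percolation.]} If the model does not percolate, then $\ov_n\to0$ in probability for every blind estimator.
\end{enumerate}
\end{theorem}

Connectivity enters because the oracle also learns from the absence of an edge between nearby nodes, whereas a blind estimator must use paths to find out which nodes are near each other.

The criterion behind Theorem~\ref{th:agnostic} also shows that hubs can remove the threshold altogether. This does not happen in the Euclidean model of \cite{abs}.

\begin{corollary}[Vanishing threshold]\label{cor:robust}
Suppose $\chi(s)\asymp s^{-\delta_*}$ as $s\to\infty$. Then $\lambda_c=0$ if and only if $\gamma\geq\delta_*/(\delta_*+1)$.
\end{corollary}

Below, $C$ denotes a finite constant that may change from line to line. We use the marking theorem and the Mecke formula for Poisson processes as in \cite{lp}.

\section{From weak recovery to exact local determination}\label{sec:local}

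\subsection{The infinite horizon}
Extend the model to all ages $u\in(0,\infty)$, with the same intensity and the same connection rule. For every $t>0$, the map
\begin{equation}\label{eq:scaling}
(x,u)\longmapsto(t^{-1/d}x,\;tu)
\end{equation}
preserves Lebesgue measure and every $\kappa_{XY}$, hence the law of the labelled graph. Write $G[U;a,b]$ for the graph induced on $U\times(a,b]$, with its positions and ages. If $Q$ is the unit cube, then $G_n$ is a rescaled copy of $G[Q;0,n]$.

\begin{definition}[Local determination and local connection]\label{def:DC}
Add to the process two deterministic points $X,Y$ with distinct positions, and draw their labels and edges as for the other nodes. Let $U$ be a bounded open convex set containing both positions, let $a>0$, and consider the graph induced on $\{X,Y\}\cup(U\times(a,b])$. The following properties are required for every choice of $X,Y,U,a$.
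\begin{description}
\item[(D)] Given this graph, with positions and ages, the posterior probability of the true value of $\sigma_X\sigma_Y$ tends to one as $b\to\infty$.
\item[(C)] The probability that $X$ and $Y$ are connected in this graph tends to one as $b\to\infty$.
\end{description}
\end{definition}
The posterior is a martingale in $b$, so convergence in probability and almost-sure convergence are equivalent in (D).

\subsection{Averaging over independent bands}

\begin{proposition}[Amplification]\label{prop:amplify}
If oracle weak recovery is possible, then \textup{(D)} holds. If the model has a giant component and $\phout$ is not identically zero on $(0,\infty)$, then \textup{(C)} holds.
\end{proposition}

\begin{proof}
\emph{Removing the oldest nodes.} For fixed $a$, the event that $Q\times(0,a]$ contains no node has positive probability, independent of the horizon $b$. The overlap is therefore at least $q$ with probability tending to one even conditionally on this event. By a diagonal argument, there are $a_b\to\infty$, with $a_b=o(b)$, and estimators $f_b$ computed from $G[Q;a_b,b]$ whose overlap is at least $q$ with probability tending to one. Put $J_b=(a_b,b]$, let $f_b=0$ outside $Q$, and define
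\[
\nu_b=\frac1{|J_b|}\sum_{Z=(z,v):\,v\in J_b}f_b(Z)\sigma_Z\,\delta_z .
\]
The positive and negative parts of $\nu_b$ are bounded by the normalised counting measure, which converges to $\lambda$ times Lebesgue measure on $Q$. Along a subsequence, $\nu_b$ thus converges in law to a measure with a random density $\Phi$, where $|\Phi|\leq\lambda\Ind_Q$ and $|\int\Phi|\geq\lambda q$. The function
\[
\rho(h)=\int_{\R^d}\E[\Phi(x)\Phi(x+h)]\dd x
\]
is continuous, and $\rho(0)\geq\lambda^2q^2$. Fix $h\neq0$ with $\rho(h)>0$.

\emph{Reading a band.} For two nodes $X=(x,u)$ and $Z=(z,v)$, set
\[
k(X,Z)=\frac{g(u,v)\Ind_{\{s_-\leq\kappa_{XZ}\leq s_+\}}}{\omega_d(s_+-s_-)},\qquad
\xi_{XZ}=\frac{2\bigl(\Ind_{\{X\sim Z\}}-\pbar(\kappa_{XZ})\bigr)}{\psi(\kappa_{XZ})}.
\]
The kernel $k$ is a probability density in $z$, and $\int k^2\dd z=Cg(u,v)$. On its support, $\xi_{XZ}$ is bounded and has conditional mean $\sigma_X\sigma_Z$ given nodes and labels.

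Take $X=(x,u)$, $Y=(x+h,u')$ and a large $V$, then $b$ with $a_b>2V$. The nodes $Z$ with age in $(V,2V]$ read the band $J_b$, and $X$ reads these nodes:
\[
H_Z=\frac1{|J_b|}\sum_{Z':\,v'\in J_b}k(Z,Z')\xi_{ZZ'}f_b(Z'),\qquad
H_X=\frac1V\sum_{Z:\,v\in(V,2V]}k(X,Z)\xi_{XZ}H_Z .
\]
Define $H_Y$ like $H_X$. None of the edges in these sums was used to compute $f_b$. Given the labelled band $J_b$ and $f_b$, the mean of $\sigma_ZH_Z$ is
\[
F(Z)=\frac1{|J_b|}\sum_{Z'}k(Z,Z')f_b(Z')\sigma_{Z'} .
\]
Since $|f_b|\leq1$, we have $\E H_Z^2\leq\lambda^2+C(V/b)^\gamma\leq C$. Under the same conditioning, and given $\sigma_X$, the variable $\sigma_XH_X$ is a sum over an independently marked Poisson process. Its conditional mean is
\[
m_X=\frac\lambda V\int_V^{2V}\!\!\int k(X,Z)F(Z)\dd z\dd v,
\]
and its expected conditional variance is at most $CV^{-2}\int_V^{2V}g(u,v)\dd v=O(V^{-\gamma})$.

The function $K_X(z)=V^{-1}\int_V^{2V}k(X,(z,v))\dd v$ is a continuous probability density. As $b\to\infty$, the range of $k(Z,Z')$ tends to zero, so $m_X-\lambda\int K_X\dd\nu_b\to0$ in probability. Hence $(m_X,m_Y)$ converges in law to $\lambda(\int K_X\Phi,\int K_Y\Phi)$, which lies in $[-\lambda^2,\lambda^2]^2$. Let $S$ be the product of $H_X$ and $H_Y$, each clipped to $[-\lambda^2,\lambda^2]$. Along the subsequence,
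\[
\liminf_{b\to\infty}\E[\sigma_X\sigma_YS]\geq\lambda^2\,\E\Bigl[\int K_X\Phi\int K_Y\Phi\Bigr]-O(V^{-\gamma/2}),
\]
with an error term uniform in $x$.

As $V\to\infty$, the kernels $K_X$ and $K_Y$ are approximate identities. The integral of the first term on the right, over the $x$ within distance one of $Q$, therefore tends to $\lambda^2\rho(h)$. So there is $c_0>0$ such that, for every large $V$, some such $x$ and some $b$ give $\E[\sigma_X\sigma_YS]\geq c_0$. We may translate $Q$ instead of $X$ and $Y$. For fixed $X,Y$ and every large $V$, we obtain a bounded statistic with correlation at least $c_0$ that uses only $X$, $Y$ and nodes in $B(x,\sqrt d+2)\times(V,b]$.

\emph{Independent repetitions.} Choose such statistics $S_1,S_2,\ldots$ with disjoint ranges of ages, all above $a$. They are independent given $(\sigma_X,\sigma_Y)$. Flipping all labels shows that their conditional laws depend only on $\sigma_X\sigma_Y$, and the two conditional means of each $S_i$ differ by at least $2c_0$. The law of large numbers then determines $\sigma_X\sigma_Y$.

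The ages $u,u'$ were arbitrary. By rotation and \eqref{eq:scaling}, any two points $X,Y$ have their product of labels determined by the nodes in $B(x,C|x-y|)\times(a,\infty)$. By the Mecke formula, this holds almost surely for all pairs formed from $X$, $Y$ and the Poisson nodes. The positions of the nodes with age above $a$ are dense. We can thus join $X$ to $Y$ by a finite chain of such nodes, with steps so short that all the corresponding balls lie in $U$. Multiplying along the chain gives (D).

\emph{Connection.} For the second statement, choose $[s_-,s_+]$ so that $\phout$ is bounded away from zero on it. Let $f_b$ be the indicator of the largest component of $G[Q;a_b,b]$. Let $\xi_{XZ}$ be $\Ind_{\{X\sim Z\}}$ divided by its conditional mean given nodes and labels. The computation above, with all factors $\sigma$ removed, gives $\E[S\mid\sigma_X,\sigma_Y]\geq c_0$. If $S>0$, both $X$ and $Y$ are connected to that component. Independent repetitions and the same chaining give (C).
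\end{proof}

\subsection{Comparison with information percolation}
We use the following bound of Polyanskiy and Wu \cite{pw}; see also \cite{ab}. Fix finitely many nodes, and open each pair $Z,Z'$ independently with probability $\chi(\kappa_{ZZ'})$. Then the mutual information between a product of labels and the edges satisfies
\begin{equation}\label{eq:pw}
I(\sigma_X\sigma_Y;\text{edges})\leq\log2\cdot\Prob(X\text{ and }Y\text{ are joined by open pairs}).
\end{equation}
The opening probability in \cite{pw} is the contraction coefficient for relative entropy of the edge channel. By the Hellinger bound for binary-input channels in \cite{pw17}, this coefficient is at most $1-\bigl(\sqrt{\phin\phout}+\sqrt{(1-\phin)(1-\phout)}\bigr)^2=\chi$.

\begin{lemma}[Determination implies connection]\label{lem:DtoC}
If $\chi\leq\phout$, then \textup{(D)} implies \textup{(C)}.
\end{lemma}
\begin{proof}
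Apply \eqref{eq:pw} to the graph of Definition~\ref{def:DC}, and average over the nodes. Under (D), the left side tends to $\log 2$. Whatever the labels, the graph stochastically dominates the open pairs, because $\chi\leq\phout\leq\phin$.
\end{proof}

\section{Recovering ages and distances}\label{sec:latent}

From now on, we use \eqref{eq:scaling} to regard $G_n$ as $G[W;0,t]$, where $W$ is a cube of volume $n/t$. The horizon $t$ is a large constant, chosen after all the others and before $n\to\infty$. All estimates are uniform in the cube $W$, of side at least one, and in the centre $z$ of the balls involved.

\subsection{Ages from degrees}
In $G[\R^d;0,t]$, a node of age $u$ has Poisson degree with mean
\[
\lambda\bar I\int_0^t\frac{\dd v}{g(u,v)}=\lambda\bar I\Bigl(\frac1{1-\gamma}+\frac{(t/u)^\gamma-1}\gamma\Bigr).
\]
We therefore estimate the age of $X$ from its degree in $W$ by
\[
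\hu_X=t\Bigl(\frac{\lambda\bar I}{\gamma\deg X}\Bigr)^{1/\gamma}\in(0,\infty].
\]

\begin{lemma}[Accuracy of estimated ages]\label{lem:ages}
The following statements hold, also if only edges of length at most one are counted.
\begin{enumerate}
\item Fix $r,b,\varepsilon>0$. With probability tending to one as $t\to\infty$, every node in $B(z,r)$ with $\min(u,\hu)\leq b$ satisfies $|\hu-u|\leq\varepsilon$.
\item Fix $\alpha>0$. For all $r$ and $t$ above a constant, the probability that $B(z,r)$ contains more than $r^{d+\alpha}$ nodes with $\hu\leq2$ is at most $r^{-2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For small $\varepsilon'$, with probability close to one, no node of age at most $2b$ in $B(z,r)$ has age below $\varepsilon'$ or lies within $\varepsilon'$ of $\partial W$. Consider any other node of age $u\leq2b$. Ages $v\geq\sqrt t$ account for all but a vanishing fraction of its mean degree, and the range $g(u,v)^{-1/d}$ tends to zero for these ages. Both its degree and its truncated degree are therefore Poisson with mean $(1+o(1))\lambda\bar I(t/u)^\gamma/\gamma$, and they concentrate. A node of age above $2b$ has $\hu\leq b$ with probability at most $e^{-c_bt^\gamma}$, and the mean number of nodes in the ball is $O(t)$. This proves the first statement.

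Taking $b=2$, the nodes with $\hu\leq2$ and age above $s\geq4$ have intensity at most $\lambda te^{-c_2t^\gamma}\Ind_{\{t\geq s\}}\leq Ce^{-c_2s^\gamma/2}$. Choose $s=r^{\alpha/2}$, and use a Poisson tail bound for the nodes of age at most $s$.
\end{proof}

In particular, in a bounded region and for finitely many thresholds, true and estimated ages fall on the same side of each threshold with probability tending to one.

\subsection{Long edges and the speed of paths}
Call a node \emph{heavy} if $\hu\leq1$. The blind estimator discards heavy nodes once degrees have been computed.

\begin{lemma}[Long edges]\label{lem:long}
Assume \textup{(A1)}. There are $\varepsilon_1,c_1>0$ such that the following holds with probability at least $1-r^{-c_1}$, for all $t\geq2$ and all $r$ above a constant. Every node in $B(z,r)$ with an edge longer than $r^{1-\varepsilon_1}$ has age below one, and is heavy even when such edges are not counted.
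\end{lemma}

Given $M>2$ and $A>b>2$, call a node a \emph{chart node} if $1<\hu\leq b$, and a \emph{ruler node} if $A<\hu\leq MA$. The \emph{working graph} is the graph induced on these two kinds of nodes. An edge between two ruler nodes has cost $A^{-1/d}$, and every other edge has cost one.

\begin{lemma}[Bounded speed]\label{lem:speed}
Assume \textup{(A1)}. There are $K_0,r_1,c_3>0$, depending only on the model, such that the following holds for every $r\geq r_1$ with probability at least $1-r^{-c_3}$: every path of cost at most $r$ that starts in $B(z,r)$ stays in $B(z,K_0r)$. This applies to
\begin{enumerate}
\item the graph $G[\R^d;1,M]$ with unit costs, for every $M$;
\item the working graph, if $A$ is large and then $t$ is large enough.
\end{enumerate}
\end{lemma}
Both lemmas are proved in Appendix~\ref{app}. It is important that their constants do not depend on $b,A,t$.

\subsection{Distances from paths}
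Let $D_U$ be the graph distance in $G[U;A,MA]$. Call the nodes with age in $(A,2A]$ \emph{posts}.

\begin{proposition}[The ruler]\label{prop:ruler}
Assume \textup{(A1)} and \textup{(C)}. There are $M>2$ and $\mu\in(0,\infty)$ with the following property. Let $X,Y,U$ be as in Definition~\ref{def:DC}, and let $\varepsilon>0$. With probability tending to one as $A\to\infty$, more than half of the pairs of posts $X'\sim X$, $Y'\sim Y$ satisfy
\[
\mu|x-y|-\varepsilon\leq A^{-1/d}D_{\R^d}(X',Y')\leq A^{-1/d}D_U(X',Y')\leq\mu|x-y|+\varepsilon .
\]
\end{proposition}

\begin{proof}
Rescale the band to $(1,M]$. Lengths are then multiplied by $T=A^{1/d}$, and $X$ has age $u/A$. By isotropy, we may place $X$ at the origin and $Y$ at $T|x-y|e_1$. Write $D=D_{\R^d}$.

\emph{A connected skeleton.} Divide space into cubes of side $\ell$, indexed by $\mathbb Z^d$. Call a cube open if it contains a post and if, for each cube sharing a face with it, any two posts in their union are joined within this union by a path of at most $k$ edges of the band. This field has a dependence range that depends only on $d$. By (C), the probability of being open is arbitrarily close to one if we take $\ell$, then $M$, then $k$ large.

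We fix these constants so that the usual Peierls argument applies; see \cite{timar} and \cite[Lemmas~4.6 and~4.7]{blr}. It shows that closed $*$-clusters have exponential tails and can be bypassed along their boundaries. There is thus a unique infinite open cluster $\mathcal K$, whose density can be made as close to one as we wish. Moreover, except with probability exponentially small in $r$, the cluster $\mathcal K$ meets $[-r,r]^d$, and any two of its sites in this box are joined by an open path inside $[-3r,3r]^d$.

For $i\in\mathbb Z^d$, let $i^*$ be the oldest post in the cube of $\mathcal K$ nearest to $i$, with ties broken in a translation-covariant way. The last estimate gives $\E D(0^*,i^*)<\infty$ for $|i|=1$. By the triangle inequality,
\begin{equation}\label{eq:linear}
\E D(0^*,i^*)\leq C|i| .
\end{equation}
The marked graph is mixing under translations. By the subadditive ergodic theorem \cite{kingman}, $D(0^*,(me_1)^*)/(m\ell)$ converges almost surely to a finite constant $\mu$. Lemma~\ref{lem:speed} gives $\mu>0$.

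\emph{The neighbours of $X$.} The number of posts adjacent to $X$ is Poisson, with mean at least $\lambda\bar I(A/u)^\gamma/2$. Given the labelled band and $\sigma_X$, the posts are adjacent to $X$ independently, a post at $z$ with probability at most $\phin((u/A)^\gamma|z|^d)$. Let $\lambda'$ be the intensity of posts outside the cubes of $\mathcal K$. By the ergodic theorem, the sum of these upper bounds over such posts is $(2\lambda'\bar I+o(1))(A/u)^\gamma$ in probability. By the Cauchy--Schwarz inequality, $\lambda'/\lambda$ tends to zero as the density of $\mathcal K$ tends to one, so we may assume $\lambda'<\lambda/100$. With probability tending to one, at least $95\%$ of the posts adjacent to $X$ then lie in $\mathcal K$.

Fix $\gamma'\in(\gamma,1)$ and $\varepsilon'>0$. All but a vanishing fraction of these posts lie within distance $T^{\gamma'}$ of the origin. For a cube $i$ in this range, \eqref{eq:linear} gives $\Prob(D(0^*,i^*)>\varepsilon'T/2)\to0$ uniformly. The mean number of neighbours of $X$ in cubes where this event occurs is therefore $o(A^\gamma)$. Hence, with probability tending to one, at least $90\%$ of the posts adjacent to $X$ are within graph distance $\varepsilon'T$ of $0^*$. The same holds for $Y$ and $i_Y^*$, where $i_Y$ is the cube containing $Y$. For at least $81\%$ of the pairs, $D(X',Y')/T$ is thus within $3\varepsilon'$ of $\mu|x-y|$.

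\emph{Staying in $U$.} Cut the segment from $X$ to $Y$ into $m$ equal parts, and let $0=i_0,\ldots,i_m=i_Y$ be the cubes containing the division points. Join $X',i_0^*,\ldots,i_m^*,Y'$ by successive geodesics. By stationarity, $D(i_j^*,i_{j+1}^*)/T\to\mu|x-y|/m$ in probability. The total length is therefore at most $(\mu|x-y|+3\varepsilon')T$ with probability tending to one. By Lemma~\ref{lem:speed}, all these geodesics stay within distance $C(\varepsilon'+1/m)T$ of the segment. For large $m$ and small $\varepsilon'$, they lie in the rescaled set $U$.
\end{proof}

For two chart nodes $X\neq Y$, we accordingly define
\begin{equation}\label{eq:dhat}
\hd(X,Y)=\mu^{-1}A^{-1/d}\operatorname{median}\bigl\{\widehat D(X',Y'):X'\sim X,\ Y'\sim Y,\ \hu_{X'},\hu_{Y'}\in(A,2A]\bigr\}.
\end{equation}
Here $\widehat D$ is the distance in the graph induced on the ruler nodes, we take the lower median, and an empty median is infinite. This quantity is computed from the adjacency matrix.

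\section{Recovery}\label{sec:recovery}

We first show how to turn reliable local comparisons into a global labelling without using coordinates. We then construct these comparisons and prove the theorems.

\subsection{Global alignment without coordinates}
Let $\Gamma$ be a random graph on some of the nodes in $W$, called \emph{pivots}. Its edges, called \emph{links}, carry signs $\pm1$. A subgraph is \emph{balanced} if there is a labelling $\tau$ such that each of its links $XY$ has sign $\tau_X\tau_Y$. Balls for the graph distance are understood as induced subgraphs.

Fix $c\in(0,1]$, $K\geq1$ and $\varrho>0$, and set
\[
\alpha=\frac c{200d},\qquad w_j=L_j^\alpha,\qquad L_{j+1}=w_j^{13}L_j,\qquad\varrho_j=\varrho\,(2^{-1}+2^{-j-1}),
\]
where $L_0$ is large. The \emph{cells of level $j$} are the dyadic subcubes of $W$ with side in $(L_j/2,L_j]$. We will construct signed graphs $\Gamma_j$, starting from $\Gamma_0=\Gamma$. For the analysis only, we also construct labellings $\sigma^j$ of their pivots, starting from $\sigma^0=\sigma$. A cell $\mathsf C$ of level $j$ is \emph{good} if:
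\begin{description}
\item[(G1)] every link $XY$ of $\Gamma_j$ with an endpoint in $\mathsf C$ has sign $\sigma^j_X\sigma^j_Y$;
\item[(G2)] every pivot of $\Gamma_j$ in $\mathsf C$ is linked to all other pivots of $\Gamma_j$ in $\mathsf C$ and in the cells touching $\mathsf C$;
\item[(G3)] $\sum_{X\in\Gamma_j\cap\mathsf C}\sigma^j_X\sigma_X\geq\varrho_j|\mathsf C|$.
\end{description}

\begin{proposition}[Alignment]\label{prop:align}
Let $L_0\geq L_*(d,c,K,\varrho)$. Suppose that the following hold for all large cubes $W$, all $z\in W$ and all $r\geq L_0$.
\begin{description}
\item[(P1)] With probability at least $1-r^{-c}$, the part of $\Gamma$ within $r/L_0$ links of the pivots in $B(z,r)$ lies in $B(z,Kr)$, and agrees with a function of the graph induced in $B(z,Kr)$.
\item[(P2)] With probability at least $1-r^{-c}$, the ball $B(z,r)$ contains at most $r^{d+\alpha/2}$ pivots.
\item[(P3)] Each cell of level $0$ is good with probability at least $1-L_0^{-c/2}$.
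\end{description}
Then a polynomial-time algorithm, given $|W|$ and the abstract signed graph $\Gamma$, labels some of the pivots so that $|\sum\hat\sigma_X\sigma_X|\geq\varrho|W|/2$ with probability tending to one as $|W|\to\infty$.
\end{proposition}

\begin{proof}
\emph{The algorithm.} Write $L=L_j$ and $w=w_j$. We obtain $\Gamma_{j+1}$ from $\Gamma_j$ in three steps.
\begin{enumerate}
\item Keep a pivot if its ball of radius $w^7$ is balanced and its ball of radius $w^5$ contains at least $w^{3d}L^d$ pivots. Let $\Gamma_j'$ be the subgraph induced on these pivots.
\item Keep a pivot of $\Gamma_j'$ if its ball of radius $w^{12}$ in $\Gamma_j'$ contains at least $w^{10d}L^d$ pivots.
\item Link two remaining pivots if they are joined in $\Gamma_j'$ by a walk of at most $C_1w^{13}$ links. Give the link the sign $+1$ if and only if one such walk has a positive product of signs.
\end{enumerate}
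The constant $C_1$ depends only on $d$. For $X\in\Gamma_j'$, let $\tau^X$ be the labelling of its balanced ball with $\tau^X_X=1$. Define $\sigma^{j+1}_X$ as the majority value of $\tau^X_Y\sigma^j_Y$ over the ball of radius $w^5$, with ties resolved as $+1$.

\emph{A regular event.} Let $p_j$ be the largest probability that a cell of level $j$ is bad. We prove by induction that $p_j\leq L_j^{-c/2}$, as long as $L_j$ does not exceed the side of $W$. Since $w_j$ grows doubly exponentially, any factor $C^{j+1}$ is smaller than $w_j^{1/4}$ when $L_0$ is large.

The status of a pivot at level $j$, its links and its label $\sigma^j$ are determined by its labelled ball of radius $C^{j+1}L/L_0$ in $\Gamma$. By (P1), except with probability $L^{-c}$, goodness of a cell of level $j$ thus agrees with an event that depends only on the labelled graph within distance $wL$ of the cell. Graphs induced in disjoint regions are independent.

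Fix a cell $\mathsf C$ of level $j+1$. Let $\Lambda$ be the box formed by the cells of level $j$ within $\ell_\infty$ distance $w^{15}L$ of it. Consider the following events.
\begin{description}
\item[(E1)] The bad cells in $\Lambda$ lie in a box of cells $\mathsf D$ of side at most $w^2L$.
\item[(E2)] For $1\leq k\leq w^{14}$, each walk of at most $k$ links of $\Gamma_j$ starting in $\Lambda$ has diameter at most $wkL$.
\item[(E3)] For $k\in\{w^2,w^9\}$, each box of side $kL$ meeting $\Lambda$ contains at most $w(kL)^d$ pivots.
\end{description}
If (E1) fails, two bad cells are at distance more than $2wL$. The events (E2) and (E3) follow from (P1) and (P2), applied at the centres of the cells, with dyadic values of $k$ for (E2). A union bound shows that the three events hold except with probability
\[
Cw^{30d}(p_j^2+L^{-c})\leq CL^{-0.85c}\leq L_{j+1}^{-c/2}.
\]
It remains to show that they make $\mathsf C$ good. All pivots considered below are within distance $Cw^{14}L$ of $\mathsf C$, so their balls stay in $\Lambda$.

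A good cell contains at least $\varrho L^d/2^{d+1}$ pivots of $\Gamma_j$, by (G3). Since $d\geq2$, a path of cells in $W$ can go around any box that is much smaller than $W$. With (G2), this gives the following fact.
\begin{description}
\item[($\star$)] Take a box of cells containing $\mathsf D$, of side at most $k'L\leq w^9L$. Two pivots of $\Gamma_j$ outside this box, at distance at most $kL$, are joined by at most $C(k+k')$ links through pivots outside the box.
\end{description}
By (G1), the signs of these links agree with $\sigma^j$.

\emph{Verification of \textup{(G1)}.} The box $\mathsf D$ contains at most $w^{2d+1}L^d<w^{3d}L^d/2$ pivots. For $X\in\Gamma_j'$, most pivots in its ball of radius $w^5$ therefore lie outside $\mathsf D$. Let $X,Y\in\Gamma'_j$ be linked with sign $s$, or let $X=Y$ and $s=1$. Take pivots $X',Y'$ outside $\mathsf D$ in their respective balls of radius $w^5$. By (E2) they are at distance at most $3w^6L$, so ($\star$) joins them by at most $Cw^6$ links.

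We obtain a closed walk through $X,X',Y',Y$ of length less than $w^7$. It lies in the balanced ball of $X$, so its product of signs is positive:
\[
s=(\tau^X_{X'}\sigma^j_{X'})(\tau^Y_{Y'}\sigma^j_{Y'}).
\]
The case $X=Y$ shows that $\tau^X_{X'}\sigma^j_{X'}$ does not depend on $X'$, and hence equals $\sigma^{j+1}_X$. The general case then gives $s=\sigma^{j+1}_X\sigma^{j+1}_Y$. Multiplying along the walks of step~3 proves (G1).

\emph{Verification of \textup{(G3)}.} Let $\mathsf D'$ be a box of cells of side at most $w^9L$ that contains all points of $W$ within distance $2w^8L$ of $\mathsf D$. If $X$ lies outside $\mathsf D'$, its ball of radius $w^7$ avoids $\mathsf D$, by (E2). This ball is then balanced by $\sigma^j$. Its ball of radius $w^5$ contains at least $w^{5d}L^d/C$ pivots, by ($\star$). So $X$ survives step~1, and $\sigma^{j+1}_X=\sigma^j_X$. Applying ($\star$) to $\mathsf D'$ shows that it also survives step~2. By (E3), the sum in (G3) is at least
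\[
\varrho_j(|\mathsf C|-|\mathsf D'|)-w^{9d+1}L^d\geq\varrho_{j+1}|\mathsf C|,
\]
because $|\mathsf C|\geq(w^{13}L/2)^d$.

\emph{Verification of \textup{(G2)}.} The box $\mathsf D'$ contains fewer than $w^{10d}L^d$ pivots. A pivot that survives step~2 is therefore within $w^{12}$ links of $\Gamma'_j$ of a pivot outside $\mathsf D'$. Start from two surviving pivots in $\mathsf C$ or in cells touching it. The two pivots so obtained are at distance at most $Cw^{13}L$, by (E2). By ($\star$), they are joined in $\Gamma'_j$ by at most $Cw^{13}$ links. This proves (G2) for a suitable $C_1$, and completes the induction.

\emph{The output.} Let $J$ be the largest integer such that $L_{J+1}$ does not exceed the side of $W$. There are at most $C(L_{J+2}/L_J)^d\leq CL_J^{0.15c}$ cells of level $J$. They are all good with probability tending to one. In that case $\Gamma_J$ is connected and balanced, and propagating signs from one pivot returns $\pm\sigma^J$. Summing (G3) concludes the proof.
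\end{proof}

We give independent uniform labels to all other nodes. Since $|W|=n/t$, the resulting estimator achieves weak recovery.

\subsection{Local classification}
We construct $\Gamma$ in two settings. With \emph{observed positions}, $\hd$ is the true distance and $\hu$ is computed from the edges of length at most one. With \emph{hidden positions}, $\hd$ is given by \eqref{eq:dhat} and $\hu$ is computed from all edges. In both settings, ages are hidden and the parameters are known for the moment.

\begin{definition}[The signed graph]\label{def:gamma}
Let $R=3\sqrt d\,L_0$. The pivots are the nodes with $1<\hu\leq2$. The \emph{chart} of a pivot $X$ consists of $X$ and the chart nodes $Y$ with $\hd(X,Y)\leq2R$. If it has at most $N$ nodes, $X$ proceeds as follows.
\begin{enumerate}
\item It computes the posterior law of the labels on its chart, given the edges inside the chart, with each $\kappa_{YZ}$ replaced by $g(\hu_Y,\hu_Z)\min\{\hd(Y,Z),5R\}^d$.
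\item To every other pivot $Y$ with $\hd(X,Y)\leq R$, it proposes the more probable value of $\sigma_X\sigma_Y$. It proposes $+1$ if there is a tie or if the posterior is undefined.
\end{enumerate}
Two pivots are linked, with sign $s$, if each proposes $s$ to the other.
\end{definition}
For fixed constants, $\Gamma$ is computed in polynomial time.

\begin{proposition}[Reliability of the signed graph]\label{prop:base}
Assume \textup{(D)}. If positions are hidden, assume also \textup{(A1)} and \textup{(C)}. Then the constants can be chosen so that $\Gamma$ satisfies the hypotheses of Proposition~\ref{prop:align}, with $\varrho=\lambda/2$ and with half the permitted failure probabilities in \textup{(P2)} and \textup{(P3)}.
\end{proposition}

\begin{proof}
We choose the constants in the order $(c,K)$, $L_0$, $b$, $N$, $A$, $t$.

\emph{Locality.} With observed positions, links have length at most $R$, and the proposals of $X$ depend on the graph in $B(x,2R+1)$. So (P1) holds surely with $K=20\sqrt d$, and we take $c=1$.

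With hidden positions, $\hd(X,Y)\leq\ell$ implies that the working graph has a path of cost at most $2+\mu\ell$ from $X$ to $Y$. The part of $\Gamma$ in (P1) is therefore determined by the nodes at cost at most $Cr$ from $B(z,r)$, with their degrees and the edges between them. Here $C$ depends only on $d$ and $\mu$. By Lemma~\ref{lem:speed}, these nodes lie in $B(z,Kr/4)$, with $K=4CK_0$, except with probability $r^{-c_3}$. On the event of Lemma~\ref{lem:long} for the ball $B(z,Kr/2)$, delete all nodes outside $B(z,Kr)$. Each node of $B(z,Kr/2)$ either is heavy both before and after the deletion, or has only short edges and keeps them all. The exploration of the working graph is thus unchanged. This gives (P1), with $c$ and $K$ independent of $L_0,b,N,A,t$.

Property (P2) follows from Lemma~\ref{lem:ages} when $L_0$ is large. We also take $L_0\geq L_*$, and so large that a cell $\mathsf C$ of level $0$ contains at least $\lambda|\mathsf C|/2$ nodes with age in $(1,2]$, except with probability $L_0^{-1}$.

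\emph{Exact data.} Fix such a cell, with centre $z$, and let $\mathsf B=B(z,10KR)$. First run Definition~\ref{def:gamma} with true ages and distances. For small $\varepsilon'<1$, with probability close to one, no pivot in $\mathsf B$ lies within $\varepsilon'$ of $\partial W$. Take two pivots $X,Y$ at distance at most $R$, both further than $\varepsilon'$ from $\partial W$. The open $\varepsilon'$-neighbourhood $U$ of the segment $[x,y]$ is contained in $W\cap B(x,2R)$. The chart of $X$ therefore contains $G[U;1,b]$.

The expected posterior probability of the true value can only increase with the data. By (D), the Mecke formula and dominated convergence, we can choose $b$ so that, with probability as close to one as we wish, all these posteriors in $\mathsf B$ give weight at least $3/4$ to the truth. This choice is uniform in $W$. We then choose $N$ so that the bound on the size of charts is unlikely to be exceeded. Points in touching cells are at distance less than $R$. On these events, $\mathsf C$ is therefore good for the rule with exact data.

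\emph{Estimated data.} Consider the finitely many nodes in $\mathsf B\times(0,b+1]$. Almost surely, none of their ages equals $1$, $2$ or $b$, none of their distances equals $R$ or $2R$, and both profiles are continuous at each of their arguments $\kappa$. For every subset of these nodes and every edge set of positive likelihood, the posterior is then continuous in the ages and distances. Hence there is $\varepsilon>0$, independent of $W$, such that with probability close to one, errors of at most $\varepsilon$ in ages and distances change none of the pivots, charts and proposals that determine the goodness of $\mathsf C$.

Lemma~\ref{lem:ages} gives this accuracy for the ages when $t$ is large, which settles the case of observed positions.

With hidden positions, the locality argument shows that all nodes and paths consulted lie in $\mathsf B$, except with probability $L_0^{-c}$. With probability close to one, the nodes of age at most $b$ in $\mathsf B$ are further than some fixed $\varepsilon''>0$ from $\partial W$. Apply Proposition~\ref{prop:ruler} to each pair of them, through the Mecke formula, with $U$ the $\varepsilon''$-neighbourhood of their segment. Since $D_{\R^d}\leq D_W\leq D_U$, the normalised medians of $D_W$ have accuracy $\varepsilon$ when $A$ is large. Finally, take $t$ so large that, with probability close to one, estimated ages select the true posts and the true band $(A,MA]$ in $\mathsf B$. The values of $\min\{\hd,5R\}$ that the rule uses then have accuracy $\varepsilon$ too.

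The total failure probability is $L_0^{-1}+L_0^{-c}$ plus a term that can be made arbitrarily small. This is less than $L_0^{-c/2}/2$.
\end{proof}

Propositions~\ref{prop:amplify}, \ref{prop:align} and~\ref{prop:base} give the criterion
\begin{equation}\label{eq:criterion}
\text{oracle weak recovery is possible}\iff\text{(D) holds}.
\end{equation}

\subsection{Unknown parameters}
Let $\mathcal P$ be the set of parameters $\theta=(\lambda,\gamma,\phin,\phout)$ that satisfy (A0) and $0\leq\phout\leq\phin\leq1$. We compare profiles in $L^1(e^{-s}\dd s)$, which makes $\mathcal P$ a separable metric space. Let $\mathcal P_+$ be the subset on which (H) and (D) hold.

For monotone functions, convergence $\varphi_i\to\varphi$ in this metric implies $\varphi_i(s_i)\to\varphi(s)$ whenever $s_i\to s$ and $\varphi$ is continuous at $s$. Couple two models through common nodes, labels and uniform edge variables. By dominated convergence, the law of the labelled graph on $B(z,r)\times(0,t]$ is then continuous in $\theta$ for total variation, for fixed $r$ and $t$.

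\begin{lemma}[Stability]\label{lem:stable}
Let $\theta\in\mathcal P_+$. The estimator constructed for $\theta$ with observed positions achieves weak recovery under every $\theta'$ in a neighbourhood of $\theta$.
\end{lemma}
\begin{proof}
Property (P1) holds for every graph. Goodness of a cell of level $0$ depends on a bounded region, so (P3) persists by continuity in total variation. For the same reason, (P2) persists for $r\leq t^{4/\alpha}$. For larger $r$, it follows from a Poisson tail bound on the total number of nodes in $B(z,r)$.
\end{proof}

\begin{lemma}[Consistent estimation]\label{lem:estimate}
There are agnostic estimators $\widehat\theta_n\in\mathcal P$ that converge to $\theta$ in probability under every $\theta\in\mathcal P_+$.
\end{lemma}
\begin{proof}
We first check that no other $\theta'\in\mathcal P$ gives the same law to the positions and edges of the infinite graph. This law determines $\lambda$. The degree of a typical node is mixed Poisson, and its tail exponent and mean determine $\gamma$ and $\bar I$. So $\hu$ is the same function of the graph under $\theta$ and $\theta'$. Letting $t\to\infty$ in Lemma~\ref{lem:ages}, we see that the graphs $G[U;1,b]$, now with their ages, have the same law too.

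Given positions and ages, an edge has probability $\pbar(\kappa)$. As observed in \cite{blr}, a triangle has probability $\prod\pbar(\kappa_{ij})+\frac18\prod\psi(\kappa_{ij})$. Hence $\pbar$ and $\prod\psi(\kappa_{ij})$ are determined almost everywhere. Approaching an equilateral triangle with equal ages gives $\psi(s)^3$ at every continuity point $s$. Thus $\theta'=\theta$.

Now choose countably many events $\mathcal E_i$, each depending on positions and edges in a bounded box, whose probabilities determine the law. Their probabilities $p_i(\theta)$ are continuous in $\theta$. Let $\widehat p_i$ be the frequency of $\mathcal E_i$ over a grid of disjoint translates of its box in $B_n$, and put $\Delta_n(\theta)=\sum_i2^{-i}|\widehat p_i-p_i(\theta)|$. The translates are independent. There is therefore a sequence $e_n\to0$, independent of $\theta$, such that $\Delta_n(\theta)\leq e_n$ with probability tending to one under $\theta$.

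Let $\mathcal P_k$ be the part of $\mathcal P$ where $\lambda,1/\lambda,1/\gamma,1/(1-\gamma)$ and $\int\phin$ are at most $k$. It is compact by Helly's selection theorem and Fatou's lemma. Take the least $k$ for which $\Delta_n<2e_n$ somewhere on $\mathcal P_k$, and let $\widehat\theta_n$ be the first such point in a fixed dense sequence of $\mathcal P_k$. Use a default value if there is no such $k$.

By identifiability, $\Delta_n$ is bounded away from zero, with probability tending to one, on each compact set that does not contain $\theta$. So the selected $k$ is, with probability tending to one, the least one with $\theta\in\mathcal P_k$. The same fact, applied within this $\mathcal P_k$, gives $\widehat\theta_n\to\theta$.
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{th:agnostic}]
By thinning, (D) persists when $\lambda$ increases. By \eqref{eq:criterion} and Lemma~\ref{lem:stable}, the intensities at which oracle weak recovery is possible form an open set. This set is nonempty by \cite[Theorem~2.7]{blr}, so it is an interval $(\lambda_c,\infty)$.

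By Lemma~\ref{lem:stable} and separability, $\mathcal P_+$ is covered by countably many open balls $B(\theta_i,r_i)$ such that the estimator for $\theta_i$ succeeds on $B(\theta_i,2r_i)$. The agnostic estimator runs the estimator for $\theta_i$, where $i$ is the first index with $\widehat\theta_n\in B(\theta_i,r_i)$, or $i=1$ if there is none. Suppose that $\theta\in B(\theta_{i_0},r_{i_0})$. With probability tending to one, the selected index satisfies $i\leq i_0$ and $\theta\in B(\theta_i,2r_i)$. Each of these finitely many estimators achieves weak recovery under $\theta$, and a union bound concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:blind}]
For the first statement, suppose first that $\phout$ vanishes on $(0,\infty)$. The giant component is then contained in one community, and it suffices to label it $+1$ and the other nodes $-1$. Otherwise, Proposition~\ref{prop:amplify} gives (D) and (C), and we apply Propositions~\ref{prop:base} and~\ref{prop:align} with hidden positions.

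For the second statement, we obtain (C) from Lemma~\ref{lem:DtoC} instead. Conversely, an oracle can run any blind estimator.

For the third statement, fix $\varepsilon>0$. Without percolation there is $k$ such that, with probability tending to one, at most $\varepsilon n$ nodes lie in components of size above $k$. For each finite connected labelled graph, the ergodic theorem shows that the number of components of $G_n$ isomorphic to it, divided by $n$, converges in probability. The limit is unchanged if all its labels are flipped.

Condition on the adjacency matrix and on the isomorphism class of the labelled graph. Since the nodes are listed at random, the labelling is uniform on an orbit of the automorphism group. In particular, the labellings of isomorphic components are permuted uniformly, and each is composed with an independent uniform automorphism. Consider the components of one shape that has positive limiting density. By the flip symmetry, each of their labels has conditional mean $o(1)$. Labels in distinct components have conditional covariance $O(1/n)$. These components therefore contribute $o(n)$ to $\sum\sigma_X\hat\sigma_X$ in probability, for any blind estimator. There are finitely many shapes of size at most $k$, and $\varepsilon$ is arbitrary.
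\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:robust}]
Suppose $\gamma\geq\delta_*/(\delta_*+1)$. We verify (D) for every $\lambda$. Consider the nodes $Z$ with age $v\in(v_0,b]$ and $\kappa_{XZ}\in[s_-,s_+]$. For large $v_0$ they lie in $U$. At age $v$ they occupy a volume of order $v^{\gamma-1}$, and $\kappa_{YZ}\asymp v^{1-\gamma}$. Given $\sigma_X$ and $\sigma_Y$, the common neighbours of $X$ and $Y$ among them form a Poisson process with intensity $\lambda(p+\sigma_X\sigma_Y\Delta)$, where
\[
p=\pbar(\kappa_{XZ})\pbar(\kappa_{YZ}),\qquad\Delta=\tfrac14\psi(\kappa_{XZ})\psi(\kappa_{YZ})\leq p .
\]
Put $E_b=\lambda\int\Delta^2/p$. The sum of $\Delta/p$ over these common neighbours, minus $\lambda\int\Delta$, has mean $\sigma_X\sigma_YE_b$ and variance at most $2E_b$. We have $\chi\leq2\psi^2/\pbar$ wherever $\phin\leq1/2$. Hence
\[
E_b\geq\frac1C\int_{v_0}^bv^{-(1-\gamma)(1+\delta_*)}\dd v\longrightarrow\infty .
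\]
Chebyshev's inequality gives (D), so $\lambda_c=0$ by \eqref{eq:criterion}.

Suppose now $\gamma<\delta_*/(\delta_*+1)$. Integrability forces $\delta_*>1$. By \cite[Theorem~1.1]{gracar2021} and the remarks following it, the random connection model with kernel $g$ and profile $\min\{1,Cs^{-\delta_*}\}$ has no infinite component at small intensity. Two uniformly chosen nodes of $G_n$ are then joined by open pairs with probability tending to zero. By \eqref{eq:pw} and Pinsker's inequality, the average of $|\E[\sigma_X\sigma_Y\mid\text{oracle data}]|$ over pairs tends to zero. This average bounds the conditional expectation of $\ov_n^2$, so $\lambda_c>0$.
\end{proof}

\begin{remark}[Scope of the results]
The theorems compare thresholds. They do not compare optimal overlaps, and the constants of our estimators are not explicit. The requirement in Definition~\ref{def:wr} that the probability tend to one is used in Proposition~\ref{prop:amplify}. The agnostic estimator is not claimed to be efficient, and the blind estimator uses the parameters. We do not treat hidden positions outside (A1). Finally, we do not prove that percolation implies a giant component. When $\chi\leq\phout$ fails, this implication is what separates the first and third statements of Theorem~\ref{th:blind}.
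\end{remark}

\appendix
\section{Proofs of the estimates on long edges}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:long}]
Decreasing $\delta$ slightly, we may assume $\gamma\delta\neq1$. Let $\varepsilon=\varepsilon_1$ be small, and put $V=r^d$, $u_1=V^{-\varepsilon}$ and $u_2=V^{-1-\varepsilon}$. Call an edge long if its length exceeds $r^{1-\varepsilon}$. We may assume that $W$ has diameter at least $r^{1-\varepsilon}$, since otherwise there are no long edges.

A node of age below $u_1$ is adjacent, with probability at least $\pbar(s_+)>0$, to each node of age in $[t/2,t]$ within distance $(s_+u_1^{-\gamma}t^{\gamma-1})^{1/d}$. These edges are not long, and their number is Poisson with mean at least $t^\gamma u_1^{-\gamma}/C$. A node is heavy once it has $\lambda\bar It^\gamma/\gamma$ neighbours. Except with probability $CV\exp(-u_1^{-\gamma}/C)$, all nodes of age below $u_1$ in $B(z,r)$ therefore satisfy the conclusion. It remains to exclude long edges at the nodes of $B(z,r)$ with age $u\geq u_1$.

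The mean number of such edges whose other endpoint has age $v\geq u_2$ is at most
\[
CV^{1+(1-\varepsilon)(1-\delta)}\int_{u_1}^\infty\!\!\int_{u_2}^\infty g(u,v)^{-\delta}\dd v\dd u
\leq CV^{1+(1-\varepsilon)(1-\delta)}\Bigl(u_1^{2-\delta}+u_1^{1-(1-\gamma)\delta}u_2^{-(\gamma\delta-1)_+}\Bigr).
\]
As $\varepsilon\to0$, the exponent of $V$ tends to $\max\{2-\delta,\,1-(1-\gamma)\delta\}$, which is negative by (A1).

The mean number of nodes of age $v<u_2$ in $B(z,2r)$ is $O(V^{-\varepsilon})$. A node of such an age at distance $\ell>2r$ from $z$ has a neighbour of age at least $u_1$ in $B(z,r)$ with probability at most $\min\{1,CV^{1+C\varepsilon}(v^\gamma\ell^d)^{-\delta}\}$. Integrating over its position gives $CV^{(1+C\varepsilon)/\delta}v^{-\gamma}$. Integrating over $v<u_2$ then gives at most $CV^{(1+C\varepsilon)/\delta-(1-\gamma)}$. For small $\varepsilon$, this exponent is negative too.
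\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:speed}]
We adapt the renormalisation of \cite{berger}. In either graph, call $z$ \emph{$(r,\nu)$-fast} if some path inside $B(z,4r)$ has endpoints at distance $\ell\geq r$ and cost less than $\ell/\nu$. Let $p(r,\nu)$ be the supremum over $z$ of the probability of this event. We claim that, for $r_0$ above a constant depending only on the model,
\begin{equation}\label{eq:berger}
p(r,\nu)\leq r^{-c_1/2}\ \text{ for all }r\in[r_0,r_0^2]
\quad\Longrightarrow\quad
p(r,2\nu)\leq r^{-c_1/2}\ \text{ for all }r\geq r_0 .
\end{equation}

Suppose $p(r,\nu)\leq r^{-c_1/2}$, and let $r'=r^{1+\varepsilon}$, with $\varepsilon$ small in terms of $d,c_1,\varepsilon_1$. Choose $O(r^{d\varepsilon})$ grid points such that each point of $B(z,4r')$ is within distance $r$ of one of them. By Lemma~\ref{lem:long}, except with probability $r^{-c_1}$, the event that a given grid point is fast is unchanged if all edges longer than $r$ are deleted before degrees are computed. The modified event depends only on the graph within distance $5r$ of the grid point. The same lemma shows that the graph under consideration is unlikely to have an edge longer than $r$ in $B(z,4r')$. Thus, except with probability
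\[
Cr^{2d\varepsilon}\bigl(p(r,\nu)^2+r^{-c_1}\bigr)\leq (r')^{-c_1/2},
\]
there is no such edge, and all fast grid points are within distance $10r$ of each other.

On this event, take a path in $B(z,4r')$ whose endpoints are at distance $\ell\geq r'$. If there is a fast grid point, discard the part of the path between its first and last visits to the ball of radius $12r$ around it. Cut each remaining piece whenever it has moved a distance of at least $r$ since the previous cut. Each complete portion stays within distance $3r$ of a grid point that is not fast, so its cost is at least its displacement divided by $\nu$. These displacements add up to at least $\ell-Cr$. Hence
\[
p\bigl(r',\,\nu/(1-Cr^{-\varepsilon})\bigr)\leq (r')^{-c_1/2}.
\]
Every scale above $r_0$ is reached by iterating from a scale in $[r_0,r_0^2]$. The product of the factors $1-Cr^{-\varepsilon}$ is at least $1/2$ for large $r_0$. This proves \eqref{eq:berger}.

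Take $\nu=9r_0^2$. At scales $r\leq r_0^2$, a fast path has cost less than one. For $G[\R^d;1,M]$ this is impossible, so $p(r,2\nu)\leq r^{-c_1/2}$ for all $r\geq r_0$.

In the working graph, an $(r,2\nu)$-fast path with $r\leq r_0^2$ uses only ruler nodes, for the same reason. By Lemma~\ref{lem:ages}, with probability tending to one as $t\to\infty$, the ruler nodes in $B(z,4r_0^2)$ are those with age in $(A,MA]$. After rescaling, the path is then $(rA^{1/d},2\nu)$-fast in $G[\R^d;1,M]$. This has probability at most $(rA^{1/d})^{-c_1/2}$. For large $A$ and then large $t$, the hypothesis of \eqref{eq:berger} therefore holds with $2\nu$ in place of $\nu$.

In both graphs, $p(r,4\nu)\leq r^{-c_1/2}$ for all $r\geq r_0$. Finally, put $r'=4\nu r$ and suppose that a path of cost at most $r$ starts in $B(z,r)$ and leaves $B(z,3r')$. Stop it at its first exit. Either its last edge is longer than $r'$, which Lemma~\ref{lem:long} controls, or $z$ is $(r',4\nu)$-fast. The lemma follows with $K_0=12\nu$ and $c_3=c_1/3$.
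\end{proof}

\end{document}
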